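# Multi-Robot Path Planning on Fully Occupied Square Grids: A Tight Trade-off Between Arrival Time and Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total arrival time, makespan, total distance, and maximum distance are four standard objectives in multi-robot path planning, and no two of them can always be minimized by the same plan. We determine the worst-case size of this conflict when labeled robots fill an $N\times N$ grid, $N\ge3$, and move by rotating along cycles. Let $D$ be the largest distance from a start to its goal. For every $\alpha\ge2$, a single plan, computable in expected polynomial time, is within a factor $O(1)$ of optimal for makespan and maximum distance, $O(\alpha)$ for total arrival time, and $O(1+\log_\alpha D)$ for total distance. A family of instances shows that this curve is tight up to constant factors. Consequently, five of the six pairs of objectives conflict only by a constant factor, while total arrival time and total distance conflict by a factor of $\Theta(\log N/\log\log N)$.

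## I. Introduction

In *multi-robot path planning on graphs* (MPP), labeled robots move synchronously from their starts to their goals, never sharing a vertex or crossing an edge in opposite directions. Yu and LaValle [1] compared four objectives: total arrival time (TT), makespan (MS), total distance (TD), and maximum distance (MD). For each of the six pairs, they gave instances on which no plan minimizes both. They illustrate the model with the *$N^2$-puzzle*, in which robots fill an $N\times N$ grid. We ask how far from optimal a plan for this puzzle must be when it is judged by several objectives at once.

**Related work.** The examples in [1], and those for interchangeable robots in [2], use specially built graphs and concern exact optimality. In machine scheduling, Stein and Wein [3] showed that makespan and total weighted completion time can be approximated together within constant factors. Their argument relies on finished jobs staying finished. On a full grid, robots that have reached their goals may have to move again to let others pass.

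The closest results are due to Demaine et al. [4] and, independently, Yu [5], who solve full grids with makespan $O(D)$. This is optimal up to a constant for MS and MD, but it gives no comparable guarantee for either sum objective. Later work bounds the makespan on polyominoes [6] and other graph classes [7]. Total distance alone can be approximated within a constant by simulating a sequential token swapping algorithm [8], with no comparable guarantee on time. Yu [9] obtains constant factors for makespan and total distance together on typical instances. We know of no earlier constant-factor guarantee for this pair on every $N^2$-puzzle, and of no unbounded gap between two objectives on these puzzles.

We borrow several ideas. Cutting the grid into boxes and decomposing a circulation between them comes from [4], [5], and packet scheduling from [10]–[12]. Removing side effects by running a process backward is Bennett's device [13]. Geometrically growing time scales are standard for latency objectives [14]. Routing on light spanners, and gathering demand into multiples of a capacity, come from network design [15], [16].

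**Contributions.** For every $N^2$-puzzle with $N\ge3$ and every $\alpha\ge2$, we construct a plan with approximation ratios
$$
O(1)\ \text{for MS and MD},\qquad O(\alpha)\ \text{for TT},\qquad O(1+\log_\alpha D)\ \text{for TD}
$$
(Theorem 10). We also give puzzles with $D=\Theta(\sqrt N)$ on which ratio $\alpha$ for TT forces ratio $\Omega(1+\log_\alpha D)$ for TD (Theorem 2). Together these results determine, up to constant factors, the best simultaneous guarantee for every subset of the four objectives (Theorem 11). In particular, makespan and total distance can be approximated together within a constant on every such puzzle.

Section II fixes the model and collects tools. Section III proves the lower bound. Section IV develops a routing procedure, which Section V uses to prove the upper bound. Section VI discusses open questions.

## II. Preliminaries

### A. The Puzzle and Its Objectives

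Let $G=(V,E)$ be the $N\times N$ grid, $N\ge3$, with distance $d$. A *configuration* is a bijection from $N^2$ robots to $V$. In one *step*, the robots on some vertex-disjoint cycles of $G$ each advance along their cycle by one edge. These are exactly the collision-free moves of [1] at full occupancy. A *plan* is a sequence of steps from $x_I$ to $x_G$, where we assume $x_I\ne x_G$.

The *arrival time* $t_r$ of robot $r$ is the first time from which it stays on $x_G(r)$ forever. TT and MS are the sum and the maximum of the arrival times. TD and MD are the sum and the maximum of the distances traveled. A star denotes an optimal value. Put
$$
d_r=d(x_I(r),x_G(r)),\qquad D=\max_r d_r,\qquad W=\sum_r d_r .
$$
Every plan has $\mathrm{MS}\ge\mathrm{MD}\ge D$ and $\mathrm{TD}\ge W$. For a plan $P$, let $a_P(t)$ be the number of robots with $t_r>t$.

### B. Permutations and Their Costs

A sequence of steps *realizes* a permutation $\pi$ of $V$ if it takes the robot on $v$ to $\pi(v)$ for every $v$. Its *time* is the number of steps, its *work* is the total distance traveled, and its *area* is the number of vertices whose occupant ever moves. It has *cost* $O(x,y,z)$ if these three quantities are $O(x)$, $O(y)$ and $O(z)$. All hidden constants are absolute.

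The *support* of $\pi$ is its set of non-fixed points. Its *displacement* is $\max_v d(v,\pi v)$, and $\|\pi\|=\sum_v d(v,\pi v)$. The *length* of a cycle of $\pi$ is its contribution to $\|\pi\|$. Products are applied from right to left.

Let $\kappa_s(U)$ be the least number of walks of length at most $s$ that cover a vertex set $U$. This number is monotone and subadditive in $U$. For integers $1\le s\le T$,
$$
\kappa_T(U)\le\kappa_s(U)\le\lceil T/s\rceil\kappa_T(U),\qquad |U|\le 2s\,\kappa_s(U). \tag{1}
$$
If the grid is cut into boxes with sides at least $s$, then $U$ meets $O(\kappa_s(U))$ of them.

**Lemma 1.** *Let $\pi$ permute the vertices of a grid, with support $U$, and let $s,k\ge1$ be integers. Then $\pi=\pi'\gamma$, where both factors are supported in $U$ and:*

1. *$\gamma$ has displacement less than $ks$, each of its cycles has at most $k$ vertices and length less than $2ks$, and $\|\gamma\|\le2\|\pi\|$;*
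2. *the displacement of $\pi'$ exceeds that of $\pi$ by at most $ks$, $\|\pi'\|\le\|\pi\|$, and $ks\,|\mathrm{supp}\,\pi'|\le2(\|\pi\|+s|U|)$.*

*Proof.* Give the arc $v\to\pi v$ the weight $d(v,\pi v)+s$. List each nontrivial cycle from an arbitrary vertex, and cut the list greedily into maximal runs whose internal arcs weigh less than $ks$ in total. Let $\gamma$ map each vertex of a run to the next, and the last to the first. This gives the first claim.

The permutation $\pi'=\pi\gamma^{-1}$ maps the first vertex of each run to the first vertex of the next run, cyclically, and fixes all other vertices. The triangle inequality gives the bounds on its displacement and on $\|\pi'\|$. A cycle with one run contributes nothing to its support. If a cycle has $q\ge2$ runs, each of the first $q-1$ weighs at least $ks$ together with its outgoing arc. Hence $ksq$ is at most twice the weight of the cycle. ∎

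### C. Tools

We use the following known facts.

**Exchanges** (see [4], [9]). In a $2\times3$ grid, rotate the outer cycle clockwise, and then the left and right squares counterclockwise. This exchanges two adjacent robots on a long side and restores the others. Hence any permutation of a rectangle of bounded size, with both sides at least 3, can be realized inside it in $O(1)$ steps.

**König's theorem.** A bipartite multigraph of maximum degree $k$ has a proper $k$-edge-coloring. Consequently, if every vertex of a directed multigraph has equal in- and out-degree at most $k$, its arcs split into $k$ families of vertex-disjoint directed cycles. To see this, first add loops to make the graph regular.

**Packet routing** [10]–[12]. Suppose packets have prescribed walks in a multigraph, each of length at most $\ell$ and with no repeated edge, and each edge lies on at most $c$ walks. Then they can be delivered in $O(c+\ell)$ steps, with one packet per edge per step and edge queues bounded by an absolute constant. Packets may also wait at their origins and destinations. The schedule can be found in expected polynomial time.

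**Steiner forests** [17]. Given vertex pairs in a graph, one can find in polynomial time a forest that connects every pair and has at most twice the minimum number of edges.

**Light spanners** [18]. For a finite set of points in the Euclidean plane, one can find in polynomial time a straight-line graph on the points that preserves all distances within a constant factor. Its total length is at most a constant times that of a minimum spanning tree.

## III. The Conflict Between Total Arrival Time and Total Distance

On a full grid, every move to the right is matched by a move to the left. Suppose many robots need one move to the right and a few need many moves to the left. Most of the first group can then finish early only if other robots move away from their goals. We show that a small total arrival time forces this to happen repeatedly.

**Theorem 2.** *Let $M=2^J$ with $J\ge4$, and let $N\ge20M^2$. There is an $N^2$-puzzle with $D=M-1$ such that, for every $\alpha\ge2$, every plan with $\mathrm{TT}\le\alpha\,\mathrm{TT}^*$ has $\mathrm{TD}=\Omega\big((1+\log_\alpha D)\,W\big)$.*

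*Proof.* **The instance.** Number the rows and columns from 1. We define $x_G$ as the outcome of a reference plan with phases $j=0,\dots,J-1$. In phase $j$, pair row $(2i-1)2^j$ with row $2i\cdot2^j$, for $1\le i\le M/2^{j+1}$. Each pair, joined along columns 1 and $N$, forms a cycle, and these cycles are disjoint. Rotate them for $2^j$ steps, so that the first row of each pair moves right and the second moves left. The whole plan takes $M-1$ steps.

Call a robot *marginal* if, at some time in this plan, it lies in column 1 or $N$ and in one of the first $M$ rows. There are at most $2M^2$ such robots. The other robots starting in row $M$ are *long*, and they end $M-1$ columns to the left of their starts. All remaining robots are *short*. A short robot either never moves, or moves $2^j-1$ steps left and then $2^j$ steps right for some $j$. It therefore has $d_r\le1$. Thus $D=M-1$ and $MN/2\le W\le3MN$.

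Phase $j$ moves at most $MN/2^j+2M$ robots and ends before time $2^{j+1}$. Hence
$$
\mathrm{TT}^*\le2JMN+4M^2\le3JMN .
$$

**One time window.** Let $P$ be any plan, and let $1\le t'<t$ with $t'\le M/4$. We claim that
$$
a_P(t)\le \frac{MN}{16t'}\quad\Longrightarrow\quad\text{the distance traveled during }[t',t]\text{ is at least }\frac{MN}{8}. \tag{2}
$$
Let $e_r$ be the goal column of $r$ minus its column at time $t'$. Since the grid is full, $\sum_re_r=0$. Long robots have $e_r\le-M/2$, and marginal robots have $e_r\le2M$. Therefore
$$
\sum_{r\text{ short}}e_r\ge(N-2M^2)\frac M2-4M^3\ge\frac{MN}4 .
$$
Every short robot has $e_r\le t'+1\le2t'$. Those with $t_r>t$ thus contribute at most $2t'a_P(t)\le MN/8$. Each of the others travels at least $e_r$ during $[t',t]$, which proves (2).

**Many windows.** Suppose $P$ has $\mathrm{TT}\le\alpha\,\mathrm{TT}^*$. Summing robot by robot gives
$$
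\sum_{j\ge0}2^ja_P(2^j)\le2\,\mathrm{TT}\le6\alpha JMN .
$$
Call $j\in\{0,\dots,J-2\}$ *good* if $2^ja_P(2^j)\le24\alpha MN$. At least $J-1-J/4\ge J/2$ indices are good.

Put $q=\lceil\log_2(384\alpha)\rceil$ and select every $q$-th good index, starting with the first. Consecutive selected indices $j'<j$ satisfy the hypothesis of (2) with $t'=2^{j'}$ and $t=2^j$. This gives at least $J/(2q)-1$ windows with no step in common. Hence
$$
\mathrm{TD}\ge\max\Big\{W,\ \Big(\frac J{2q}-1\Big)\frac{MN}8\Big\}=\Omega\big((1+\log_\alpha D)\,W\big).\qquad∎
$$

**Remark.** On general graphs the conflict can be polynomial, as a variant of the example in [1, Lemma 3] shows. Take $n=\ell^2$ robots. Join each start to its goal by a private path of length $\ell$, and join all starts and goals to one hub. If half of the robots visit the hub, both time objectives are $\Omega(\sqrt n)$ times optimal. Otherwise both distance objectives are.

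## IV. Routing with Small Time, Work, and Area

A robot arrives late whenever its goal is disturbed late. We therefore need a routing procedure that controls area as well as time and work.

### A. A Layered Grid

Let $H$ be an $m\times m$ grid, with $m$ a power of four and coordinates starting at 0. We call its vertices *nodes*. Each node has one *slot* in each of $K$ *layers*, and every slot holds a robot. Distances between slots are those between their nodes.

A *hop* is a permutation of the slots with displacement at most 1. For a sequence of hops, time is the number of hops, work is the sum of their support sizes, and area is the number of nodes involved.

Layer 1 holds the robots to be routed, layers $2,\dots,K_1$ are auxiliary, and the remaining layers are *carrier layers*. The absolute constant $K_1\ge2$ comes from the lane construction in Lemma 7, and Lemma 4 then determines $K$. Robots in all layers are labeled, so those outside the support of a permutation must be restored.

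To embed this model in $G$, let $N_0=\max\{3,\lceil\sqrt K\rceil\}$ and suppose $N\ge N_0$. Let $m$ be the largest power of four with $m\le N/N_0$. Cut the rows and the columns of $G$ into $m$ nearly equal intervals. The resulting *blocks* have sides between $N_0$ and $4N_0$ and serve as nodes. Designate $K$ vertices of each block as its slots.

Given a permutation of $V$, draw an arc between blocks for every robot that changes block. By König's theorem, these arcs split into $O(1)$ families of disjoint directed cycles, which we call its *block families*. To realize the permutation, it suffices to transfer the robots of each family in turn, with no other robot changing block, and then to rearrange the affected blocks internally.

**Lemma 3.** *A hop can be realized in $O(1)$ steps of $G$, using only the blocks that meet its support.*

*Proof.* Consider a cycle of a block family. Its consecutive blocks share a side. If it has two blocks, use exchanges in their union. Otherwise choose an edge of $G$ across each shared side, and join the entry and exit vertices of each block by a path inside that block. This gives a simple cycle of $G$. Move each departing robot to the exit vertex of its block, and rotate once. The cycles of one family are handled in parallel. ∎

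Cost bounds in the layered model therefore carry over to $G$.

### B. Involutions and Short Cycles

**Lemma 4.** *Let $\gamma$ permute the slots of layers $1,\dots,K_1$. Suppose each nontrivial cycle of $\gamma$ is given a closed walk in $H$ that visits the nodes of its slots in order, has length $O(T)$, and uses no edge more than twice. Suppose also that each edge lies on $O(T)$ walks. Then $\gamma$ can be realized on the nodes of these walks in time $O(T)$, with work $O(|\mathrm{supp}\,\gamma|+\text{total length of the walks})$.*

*Proof.* Double every edge of $H$, so that no walk needs to repeat an edge. Schedule one packet along each walk in time $O(T)$. At most $K_1$ packets start or end at a node, so a node never holds more than some constant $K'$ of them. Take $K=K_1+2K'$.

Each packet sits in a carrier slot. To advance it, swap its contents with those of a carrier slot at the next node that holds no packet. There are enough such slots to perform one step of the schedule in one hop. Call these swaps *transport swaps*, and let $S$ be their product.

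Consider the packet of a cycle $(z_1\,\dots\,z_h)$. When it visits $z_1,z_2,\dots,z_h$, and finally $z_1$ again, swap its contents with the robot in the visited slot. This adds $O(1)$ hops per step. It takes the robot of each $z_i$ to the next slot of the cycle, and it returns the packet's original robot to the packet.

The total effect is thus $\gamma$ on the first $K_1$ layers and $S$ on the carrier layers. Performing only the transport swaps in reverse order undoes $S$. ∎

For a power of two $\delta\le m$, tile $H$ by *$\delta$-boxes* of size $\delta\times\delta$. A *box row* or *box column* is a row or column of one box.

**Lemma 5.** *Let $\delta\le m$ be a power of two. Let $\sigma$ be an involution of the slots of layers $1,\dots,K_1$ with displacement $O(\delta)$, and let $U$ be the set of nodes meeting its support. Then $\sigma$ can be realized at cost $O(\delta,\ \delta|U|,\ \delta\kappa_\delta(U))$.*

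*Proof.* **Pieces.** In the shortest-path metric on $U$, take a spanning forest that minimizes its length plus $\delta$ times its number of trees. Kruskal's algorithm finds one. Shortcutting an optimal cover by walks shows that the minimum is at most $2\delta\kappa_\delta(U)$. Replace each forest edge by a shortest path, and add to each tree a box row through one of its nodes. We obtain a set $A\supseteq U$ with $|A|\le2\delta\kappa_\delta(U)$, all of whose components have at least $\delta$ nodes.

Root a spanning tree of each component at a leaf. Repeatedly remove a lowest subtree with at least $\delta$ nodes, and attach any final remainder to the last subtree removed. Each node has at most three children, so this partitions $A$ into connected *pieces* with between $\delta$ and $4\delta$ nodes.

**Paths.** Any $j$ pieces contain at least $j\delta$ nodes and so meet at least $j$ box rows. By Hall's theorem, each piece can be assigned its own box row that meets it. Assign box columns in the same way. Extend all assigned rows and columns by $O(\delta)$ in both directions within $H$. Every node lies on $O(1)$ of these segments.

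For a transposition with nodes $u,v$, go from $u$ through its piece to the row of that piece. Follow this row to the column of the piece of $v$, follow the column to that piece, and continue to $v$. Shorten the walk to a simple path, which has length $O(\delta)$.

Each piece and each segment serves $O(\delta)$ transpositions, and together they have $O(\delta\kappa_\delta(U))$ nodes. Apply Lemma 4, traversing each path there and back. ∎

**Lemma 6.** *Let $k\le p$ be powers of two with $T=kp\le m$. Let $\gamma$ permute layer 1, with support $U$, and suppose each of its cycles has at most $k$ nodes and length at most $2T$. Then $\gamma$ can be realized at cost $O(T,\ \|\gamma\|+p|U|,\ kT\kappa_p(U))$.*

*Proof.* We first relocate the robots, so that each cycle has a walk suitable for Lemma 4.

**Relocation.** In each $p$-box $B$, split $U\cap B$ into $\lceil|U\cap B|/k\rceil$ groups of size at most $k$, numbered from 0. Regard each $u\in U$ as an edge joining its group to its cycle. König's theorem gives colors $c(u)\in\{0,\dots,k-1\}$ that are distinct within every group and every cycle.

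If $u$ lies in group $g$ of $B$, let $h(u)$ be the layer-2 slot of $B$ in local row $k\lfloor g/p\rfloor+c(u)$ and local column $g\bmod p$. This slot exists because $g<p^2/k$ and $k$ divides $p$. The map $h$ is injective, and the row of $h(u)$ in $H$ is congruent to $c(u)$ modulo $k$.

The image of $h$ occupies at most $k+|U\cap B|/p$ rows of each box $B$ meeting $U$. By (1), it occupies $O(k\kappa_p(U))$ box rows in all. By Lemma 5, the involution exchanging each $u$ with $h(u)$ has cost $O(p,\ p|U|,\ T\kappa_p(U))$. We apply it before and after realizing $h\gamma h^{-1}$.

**Walks.** From $h(u)$, go horizontally to the diagonal of its box, vertically to the row of $h(\gamma u)$, and horizontally to $h(\gamma u)$. This leg has length $d(u,\gamma u)+O(p)$, so each cycle receives a closed walk of length $O(T)$. The vertical part lies in a column congruent to $c(u)$ modulo $k$. Within one cycle, each column is therefore used by at most one segment and each row by at most two.

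A horizontal edge is used only by segments that end at a slot $h(u)$ in its row within distance $O(T)$. There are $O(T)$ such slots. A vertical edge is used only by legs that start in one of $O(T/p)$ box rows, each with at most $p$ slots of the image. Thus Lemma 4 applies. The walks cover $O(T)$ nodes per occupied box row, which gives the area bound. ∎

### C. Long Cycles

A cycle may be too long for one packet to traverse. For such cycles we use rotations.

**Lemma 7.** *Let $T\le m$ be a power of two. A permutation $\pi$ of layer 1 with support $U$ and displacement at most $4T$ can be realized at cost $O(T,\ T|U|,\ T\kappa_T(U))$.*

*Proof.* **Junctions.** For each $u\in U$, draw an arc from the $T$-box of $u$ to that of $\pi u$, allowing loops. A box $B$ has $|U\cap B|\le T^2$ outgoing arcs and equally many incoming arcs. Order all arcs so that parallel arcs are consecutive. At each box, cut the outgoing arcs, in this order, into batches of size $T$ and possibly one smaller final batch. Do the same for the incoming arcs.

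The $j$-th incoming and outgoing batches of $B$ have equal size. They form a *junction*, which we place at the $j$-th diagonal node of $B$. By (1), there are $O(\kappa_T(U))$ junctions.

Merge the arcs with the same tail and head junctions into a *link* $e$ of multiplicity $f_e\le T$. The arcs of an outgoing batch lead to $O(1)$ boxes. Those leading to any one box are consecutive, so they lie in at most two of its incoming batches. The same holds in reverse. Hence each junction has $O(1)$ incident links.

**Lanes.** For each link, take a walk that starts at its tail, sweeps the whole box row of the tail and returns, and then goes horizontally and vertically to its head. The number $\ell_e$ of node visits satisfies $T\le\ell_e=O(T)$. A row or column contains at most one junction per box, so each node is visited $O(1)$ times in total. Choose $K_1$ so that every visit can have its own slot in layers $2,\dots,K_1$. The slots of $e$, in order, form its *lane*, and the last $f_e$ of them form its *mouth*.

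Split the arcs into $T$ families of junction-disjoint cycles. For each family, perform one hop that advances every robot in its lanes by one slot, with the last robot of a lane entering the next lane.

Lane $e$ advances $f_e\le\ell_e$ times. Exactly the robots originally in its mouth leave it. The $f_e$ newcomers end in its first $f_e$ slots, followed by its other $\ell_e-f_e$ original robots. Exchange these two groups, preserving the order within each. Odd–even transposition sort does this with at most $\ell_e$ hops and $f_e(\ell_e-f_e)$ swaps.

All robots outside the mouths are now restored. Since $\sum_ef_e=|U|$, we have realized, within the stated cost, a permutation $\rho$ of the set $Z$ of mouth slots.

**Loading the lanes.** For $z\in Z$, let $\beta(z)$ be the box containing the head of its link. If $e$ leads from $B$ to $B'$, the $f_e$ robots that end in its mouth came from slots $z$ with $\beta(z)=B$. So the number of $z$ with $(\beta(z),\beta(\rho z))=(B,B')$ equals the number of arcs from $B$ to $B'$. There is therefore a bijection $h:U\to Z$ such that $\beta(h(u))$ is the box of $u$ and $\beta(\rho h(u))$ is the box of $\pi u$.

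Let $\sigma$ exchange each $u$ with $h(u)$. It has displacement $O(T)$, and the lanes are covered by $O(\kappa_T(U))$ walks of length $T$. Lemma 5 thus realizes $\sigma$ within the stated cost. The product $\sigma\rho\sigma$ is supported in $U$ and takes each $u$ to the box of $\pi u$.

What remains is a permutation of $U$ that preserves every box. Each cycle is a product of two reflections of its elements, so two more applications of Lemma 5 finish the proof. ∎

**Theorem 8.** *Let $1\le s\le T\le2N$ be integers. A permutation $\pi$ of $V$ with support $U$ and displacement at most $T$ can be realized in $G$ at cost*
$$
O\Big(T,\ \ \|\pi\|+s|U|,\ \ \frac{T^2}{s}\,\kappa_s(U)\Big).
$$

*Proof.* If $N<N_0$, exchanges suffice. Otherwise treat the block families of $\pi$ in turn, first moving the robots of each family to layer 1. All rearrangements inside blocks cost $O(1,|U|,|U|)$, which is within the bound by (1).

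Passing to blocks does not increase distances or covering numbers. Round $s$ and $T$ up to powers of four and cap them at $m$. Since $m=\Theta(N)$, this changes them by constant factors. We may thus assume that $\pi$ permutes layer 1, that its displacement is at most $2T$, and that $T=k^2s\le m$ with $k$ a power of two. Put $w=\|\pi\|+s|U|$.

Apply Lemma 1 with parameters $(s,k)$ and then $(ks,k)$. This gives $\pi=\pi''\gamma_2\gamma_1$, with all factors supported in $U$ and
$$
\|\gamma_1\|,\ \|\gamma_2\|\le2w,\qquad ks\,|\mathrm{supp}\,\gamma_2|\le2w,\qquad T\,|\mathrm{supp}\,\pi''|\le6w .
$$

Write each cycle $(v_1\dots v_h)$ of $\gamma_1$ as $(v_1v_2)\cdots(v_{h-1}v_h)$. Since $h\le k$, this expresses $\gamma_1$ as a product of at most $k$ involutions. Within each, classify the transpositions by the least $\delta\in\{s,2s,4s,\dots,ks\}$ that bounds their displacement, and apply Lemma 5 to each class. The values of $\delta$ sum to less than $2ks$, so $\gamma_1$ costs $O(T,w,T\kappa_s(U))$.

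Lemma 6 with $p=ks$ realizes $\gamma_2$ at cost $O(T,w,kT\kappa_s(U))$. The displacement of $\pi''$ is at most $4T$, so Lemma 7 realizes it at cost $O(T,w,T\kappa_s(U))$. Finally, $kT\le T^2/s$. ∎

## V. Simultaneous Approximation of the Four Objectives

### A. Intermediate Configurations

Our plan passes through one configuration for each time scale. The goals left unfinished at that scale must be few, to bound the work. They must also be covered by few walks, to bound the area.

**Lemma 9.** *For every integer $t\ge1$, one can compute in polynomial time a configuration $x_t$ with the following properties, where $U_t=\{x_G(r):x_t(r)\ne x_G(r)\}$:*

1. *$d(x_I(r),x_t(r))=O(t)$ for every robot $r$;*
2. *$|U_t|=O(W/t)$;*
3. *$\kappa_t(U_t)=O(a_P(t)/t)$ for every plan $P$.*

*Proof.* Let $L=200t$. If $N<L$, take $x_t=x_G$. Otherwise cut the rows and columns of $G$ into intervals with lengths between $L$ and $2L$. Let $\Gamma$ be the grid graph of the resulting boxes.

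In this proof, a robot is *long* if $d_r>2t$ and *short* otherwise. Let $\mu(B)$ be the number of long starts in box $B$ minus the number of long goals in $B$. A *flow* is an integer flow on $\Gamma$ with net outflow $\mu(B)$ at every $B$. We orient the edges arbitrarily, allow negative values, and write $\|\cdot\|$ for the sum of absolute values.

Fix a plan $P$ and put $a=a_P(t)$. The plan is used only in the analysis.

**What every plan leaves unfinished.** Let $A$ be the set of goals of the $a$ robots with $t_r>t$. From time $t$ on, these robots stay in $A$, because all other vertices are permanently occupied. At time $t$, a long robot is within distance $t$ of its start, and so more than $t$ from its goal. Hence its goal lies in a component of $G[A]$ that has more than $t$ vertices and comes within distance $t$ of its start.

A component with $c>t$ vertices is covered by a walk of length at most $2c$, and hence by at most $3c/t$ walks of length $t$. Therefore
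$$
\kappa_t(\{\text{goals of long robots}\})\le3a/t. \tag{3}
$$
Only $O(a/t)$ boxes come within distance $t$ of these components. So $\Gamma$ has a forest with $O(a/t)$ edges that connects the start and goal boxes of every long robot.

**A flow with small support.** Compute such a forest by the Steiner forest algorithm. Regard the vertices of each tree as lattice points, build a light spanner on them, and replace its edges by shortest paths in $\Gamma$. The resulting subgraph has $O(a/t)$ edges. It joins the start and goal boxes of each long robot by a path of length $O(1+d_r/t)=O(d_r/t)$. Sending one unit along each such path gives a flow $\psi$ with
$$
|\mathrm{supp}\,\psi|=O(a/t),\qquad\|\psi\|=O(W/t). \tag{4}
$$

**A flow with small edge values.** By solving an assignment problem, find a configuration $y$ with the fewest robots off their goals, subject to $d(x_I(r),y(r))\le t$ for all $r$. Let $R$ be the set of these robots. The configuration of $P$ at time $t$ shows that $|R|\le a$. Lemma 1, applied to $x_Gx_I^{-1}$ with $s=1$ and $k=t$, gives the candidate $\gamma x_I$ and shows that $|R|\le4W/t$.

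For each $r\in R$, send one unit along a shortest path from $x_I(r)$ to $y(r)$. If $r$ is short, also send one from $x_G(r)$ to $x_I(r)$. The set $R$ contains all long robots, and $y(R)=x_G(R)$. Projecting these paths to $\Gamma$ therefore gives a flow $\varphi$.

Each path has length at most $2t$, so it crosses at most two box sides, each once. If it crosses a given side, then $x_I(r)$ lies in a fixed rectangle with at most $4t(2L+4t)\le16Lt$ vertices. Thus
$$
|\varphi(e)|\le32Lt\ \text{ for every edge }e,\qquad\|\varphi\|=O(\min\{a,W/t\}). \tag{5}
$$

**Combining the flows.** The function $z^*=(\varphi-\psi)/t$ is a fractional circulation. By integrality of the circulation polytope, it is the mean of a random integer circulation $z$ with $z(e)\in\{\lfloor z^*(e)\rfloor,\lceil z^*(e)\rceil\}$. If $\theta$ is the fractional part of $z^*(e)$, then
$$
\mathbb E\,|z(e)-z^*(e)|=2\theta(1-\theta)\le2\min\{1,|z^*(e)|\}.
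$$
Among these integer circulations, choose one minimizing $\|z-z^*\|$. This is a minimum-cost circulation problem. Put $\chi=\psi+tz$. Then $\chi$ is a flow with $|\chi(e)-\varphi(e)|<t$. By (4) and (5),
$$
\begin{aligned}
\|\chi\|&\le\|\varphi\|+2\sum_e\min\{t,|\varphi(e)-\psi(e)|\}\\
&\le3\|\varphi\|+2\min\{t\,|\mathrm{supp}\,\psi|,\ \|\psi\|\}=O(\min\{a,W/t\}).
\end{aligned} \tag{6}
$$
Outside the support of $\psi$, every value of $\chi$ is a multiple of $t$. Hence
$$
|\mathrm{supp}\,\chi|\le|\mathrm{supp}\,\psi|+\|\chi\|/t=O(a/t). \tag{7}
$$

**Placing the robots.** Let $\mathrm{in}(B)$ and $\mathrm{out}(B)$ be the total inflow and outflow of $\chi$ at $B$. We have $\mathrm{in}(B)\le4\cdot33Lt\le L^2\le|B|$. Let $S_B$ consist of the first $\mathrm{in}(B)$ vertices of a Hamiltonian path of $B$. Let $U$ be the union of all sets $S_B$ and all long goals.

Robots whose goals lie outside $U$ are short, and we place them on their goals. Assign each long robot to the box of its start, and each remaining short robot to the box of its goal. The number of robots assigned to $B$ is
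$$
|U\cap B|+\mu(B)\ge\mathrm{in}(B)+\mu(B)=\mathrm{out}(B).
$$
We can therefore reassign robots to neighboring boxes as $\chi$ prescribes, reassigning each robot at most once. Each box $B$ then has exactly $|U\cap B|$ robots, which we place arbitrarily on $U\cap B$. This defines $x_t$.

Every robot is within $O(t)$ of its start, and $U_t\subseteq U$. There are at most $W/(2t)$ long robots, so (6) gives $|U|\le W/(2t)+\|\chi\|=O(W/t)$. By (3), (6) and (7),
$$
\kappa_t(U)\le\frac{3a}t+\sum_B\Big\lceil\frac{\mathrm{in}(B)}t\Big\rceil\le\frac{3a}t+|\mathrm{supp}\,\chi|+\frac{\|\chi\|}t=O(a/t).\qquad∎
$$

### B. The Trade-off

**Theorem 10.** *For every $N^2$-puzzle with $N\ge3$ and every $\alpha\ge2$, one can compute in expected polynomial time a plan with*
$$
\mathrm{MD}\le\mathrm{MS}=O(D),\qquad\mathrm{TT}=O(\alpha\,\mathrm{TT}^*),\qquad\mathrm{TD}=O\big((1+\log_\alpha D)\,W\big).
$$

*Proof.* **The plan.** Let $\lambda=\lceil\alpha^{1/3}\rceil\ge2$ and $q=\max\{1,\lceil\log_\lambda D\rceil\}$. Put $\tau_i=\lambda^i$ for $0\le i<q$, and $\tau_q=D$. Let $y_0=x_I$ and $y_q=x_G$. For $0<i<q$, let $y_i=x_{\tau_i}$ be given by Lemma 9. Write $Y_i$ for the set of goals of the robots misplaced in $y_i$.

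Let $P$ minimize TT. Put $a_0=a_P(0)$, and $a_i=a_P(\tau_i)$ for $i\ge1$. For every $i$, each robot in $y_i$ is within $O(\tau_i)$ of its start, and
$$
|Y_i|=O(W/\tau_i),\qquad\kappa_{\tau_i}(Y_i)=O(a_i/\tau_i). \tag{8}
$$
For the end values of $i$, this holds because $|Y_0|\le\min\{W,a_0\}$ and $Y_q=\emptyset$. It follows that
$$
\sum_rd(y_i(r),x_G(r))\le W+O(\tau_i|Y_i|)=O(W). \tag{9}
$$

For $0\le i<q$, stage $i$ realizes the permutation $\pi_i$ that takes $y_i$ to $y_{i+1}$. Its support $U$ lies in $Y_i\cup Y_{i+1}$, and its displacement is $O(\tau_{i+1})$. Apply Theorem 8 with $s=\tau_i$ and $T=\min\{2N,C\tau_{i+1}\}$, for a sufficiently large integer constant $C$.

We have $\tau_i\le\tau_{i+1}\le\lambda\tau_i$ and $a_{i+1}\le a_i$. So (1), (8) and (9) give
$$
\|\pi_i\|+s|U|=O(W),\qquad\kappa_s(U)=O(a_i/s).
$$
Stage $i$ therefore has cost $O(\tau_{i+1},\ W,\ \lambda^2a_i)$.

**The objectives.** Stage $i$ ends by time $O(\tau_1+\dots+\tau_{i+1})=O(\tau_{i+1})$. The makespan is thus $O(D)$. The total distance is $O(qW)$, and $q=O(1+\log_\alpha D)$.

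A robot arrives no later than the end of the last stage that disturbs its goal, or at time 0 if there is no such stage. Hence
$$
\mathrm{TT}=O\Big(\sum_{i<q}\tau_{i+1}\lambda^2a_i\Big)=O\Big(\lambda^3\sum_{i<q}\tau_ia_i\Big).
$$
A robot counted in $a_i$ has $t_r\ge\tau_i$ in $P$, so it contributes at most $2t_r$ to the last sum. That sum is therefore at most $2\,\mathrm{TT}^*$, and $\lambda^3\le8\alpha$.

The packet schedules take expected polynomial time. All other constructions are deterministic and take polynomial time. ∎

For a nonempty set $\mathcal F$ of objectives, define the worst-case simultaneous ratio
$$
\rho_N(\mathcal F)=\max_{N^2\text{-puzzles}}\ \min_{\text{plans }P}\ \max_{F\in\mathcal F}\frac{F(P)}{F^*}.
$$

**Theorem 11.** *Let $\emptyset\ne\mathcal F\subseteq\{\mathrm{TT},\mathrm{MS},\mathrm{TD},\mathrm{MD}\}$. As $N\to\infty$, we have $\rho_N(\mathcal F)=\Theta(\log N/\log\log N)$ if $\mathcal F$ contains both TT and TD, and $\rho_N(\mathcal F)=\Theta(1)$ otherwise.*

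*Proof.* If TD is absent, apply Theorem 10 with $\alpha=2$. If TT is absent, take $\alpha=\max\{2,D\}$. The latter choice also shows that $\mathrm{TD}^*=\Theta(W)$.

If both are present, the choice $\alpha=\sqrt{\log N}$ gives the upper bound. For the lower bound, apply Theorem 2 with the largest admissible $M$, so that $D=\Theta(\sqrt N)$. Every plan then has ratio more than $\log N$ for TT, or ratio $\Omega(\log N/\log\log N)$ for TD. ∎

**Remark.** Since $\mathrm{TD}^*=\Theta(W)$, Theorems 2 and 10 match at every $\alpha$, and the two ends of the curve differ sharply. On the puzzles of Theorem 2, a constant ratio for total arrival time costs a factor $\Theta(\log D)$ in total distance. A constant ratio $\beta$ for total distance costs a factor $D^{\Omega(1/\beta)}$ in total arrival time, for large $D$.

## VI. Conclusion

On fully occupied square grids, five of the six incompatibilities found in [1] cost only a constant factor. The remaining one, between total arrival time and total distance, is unbounded, and we have determined its worst-case trade-off curve up to constants. Our constants are large, so the upper bound should be read as a structural result.

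Two questions remain. First, our curve describes the worst case, and an individual puzzle may admit a better compromise. Can the Pareto front of a given puzzle be approximated within a constant factor in polynomial time? Second, Lemma 5 uses the fact that nearby rows and columns cross, which fails in three dimensions. We expect the result itself to survive.

**Conjecture 12.** *Theorem 10 holds on fully occupied $N\times\dots\times N$ grids of every fixed dimension at least three, with constants depending on the dimension.*
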